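\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{discussion}[theorem]{Discussion}

\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rnd}[1]{\lfloor #1\rceil}

\begin{document}

\title{Approximate Capacity of Two-Way Relay Channels with Relay-Only Fading Knowledge or Random Uniform-Noise Uplinks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two nodes with no direct link exchange messages through a full-duplex relay, and may adapt their transmissions to what they hear. Hash-and-forward (HF) relaying lets them use the uplink simultaneously, but it spends downlink capacity on the uplink noise. We prove a single-letter outer bound that measures how much of this cost every strategy must pay, and we reduce its evaluation to a maximal inequality of Kakeya type.

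As a result, for every memoryless broadcast downlink, time-sharing between decode-and-forward and HF achieves the capacity region (i) within $\frac13\log\log P+O(1)$ bits per node for the single-antenna i.i.d.\ Rayleigh uplink of power $P$ whose gains are known only at the relay; (ii) within 2 bits per node and coherence block for a finite-field block-fading adder whose gain is known only at the relay, with adaptation between blocks; and (iii) within a gap doubly logarithmic in the alphabet sizes for almost all uplinks with equal input alphabets and uniform noise. In case (i), with a Rayleigh downlink of the same power, the sum capacity has pre-log $4/3$, whereas the cut-set bound gives $2$. A feedback scheme built on a Besicovitch set shows that, for some downlinks, the capacity region does exceed our approximating region by order $\log\log P$.
\end{abstract}

\section{Introduction}

\subsection{Related Work on Two-Way Relaying}

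Y\i{}lmaz and Knopp \cite{yk} compare three strategies for the separated two-way relay (TWR) channel. With decode-and-forward (DF), the relay node (RN) recovers both messages, so the nodes share the sum capacity of the uplink (UL). With hash-and-forward (HF), an idea taken from \cite{ck}, the RN bins its observation. This removes the sum constraint, but the entropy of the UL noise is subtracted from the downlink (DL) rates. For the binary adder channel, linear codes avoid both losses and meet the cut-set bound. It is natural to ask whether both losses can be avoided on other channels, possibly by using the DL as feedback, a possibility raised at the end of \cite{yk}.

The principal capacity results for this network rest on the cut-set bound. It is tight for finite-field adders \cite{ojk}. Its independent-input form is tight for deterministic ULs with non-adaptive encoders \cite{oj}. It is within a constant of capacity for Gaussian channels with fixed, globally known gains \cite{ast,ncl}. Adaptation can enlarge the capacity region \cite{fy}. Achievable regions that combine decoding and compression appear in \cite{gtn}, and achievable regions for fading channels in \cite{zav}. The cost of describing a fading state known only to a relay is studied in \cite{caire}, for a one-way relay that does not know the codebook.

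For the one-way relay channel, El Gamal, Gohari and Nair \cite{egn} strengthened the cut-set bound by a term that charges the relay for forwarding noise. Their method has since been applied to the diamond channel \cite{gll}. It is the closest precedent for our converse, and we borrow its telescoping step. The new difficulty in the TWR channel is that the side information of a receiver is its own codeword. That codeword may be algebraically matched to the other one, and both may depend on earlier noise.

\subsection{Contributions}

We derive an outer bound for general TWR channels with adaptive encoders, in which the DF sum constraint and the HF penalty are two ends of one trade-off (Theorem~\ref{th:outer}). We then control this trade-off by the norm of a maximal operator attached to a single use of the UL (Theorem~\ref{th:max}).

This gives the whole capacity region, up to a small additive gap and for an arbitrary DL, in three settings where the cut-set bound can be off by a constant \emph{factor}. For example, take an i.i.d.\ Rayleigh UL with power $P$ and gains known only at the RN. Let $R_k$ be the rate of node $k$, and let $C_k$ be the DL rate available for its message. Then the capacity region is described, within $\frac13\log\log P+O(1)$ bits, by
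\[
R_k\le\log P,\qquad R_k+[R_1+R_2-\log P]^+\le C_k,\qquad k=1,2
\]
(Theorem~\ref{th:ray}). Thus each bit of sum rate beyond the DF limit costs one extra bit on each DL, whatever code is used. The order of the gap is optimal for some DLs (Theorem~\ref{th:bes}). We prove corresponding results for a finite-field block-fading adder with adaptation between blocks (Theorem~\ref{th:ff}), and for almost all ULs with equal input alphabets and uniform noise (Theorem~\ref{th:rand}). In each case, time-sharing between DF and HF is approximately optimal.

The fading results use the finite-field Kakeya maximal theorem \cite{eot,dhar} and C\'ordoba's $L^2$ method \cite{cordoba}. Earlier uses of related geometry to bound entropies include randomness mergers \cite{dw} and aligned image sets \cite{dj}.

\section{Information-Theoretic System Model}

Node $k\in\{1,2\}$ has a message $W_k$, uniform on a set $\mathcal W_k$ of size $\lceil2^{nR_k}\rceil$. The messages are independent. At time $i$, node $k$ sends $X_{k,i}=f_{k,i}(W_k,D_k^{i-1})$, where $D_k$ denotes its DL output. The memoryless UL maps $\X_i=(X_{1,i},X_{2,i})$ to the observation $Y_i$ of the RN. The RN sends $X_{R,i}=f_{R,i}(Y^{i-1})$ over a memoryless broadcast DL with outputs $(D_{1,i},D_{2,i})$. The UL and DL noises are independent. Node $k$ estimates the other message from $(W_k,D_k^n)$. The capacity region $\cC$ is the closure of the set of rate pairs achievable with vanishing average error probability.

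Alphabets are standard Borel spaces. Each transmitter may have an average cost constraint, and input laws that meet these constraints are called admissible. The UL and both DL links are assumed to have finite capacity. The UL has a density $p(y|\x)$ with respect to a $\sigma$-finite measure $\rho$, and $h(Y)$ denotes entropy relative to $\rho$. Logarithms are to base 2.

The DL will enter only through the compact set $\cD$, the closure of the set of pairs $(C_1,C_2)$ such that
\[
0\le C_1\le I(X_R;D_2),\qquad 0\le C_2\le I(X_R;D_1)
\]
for some admissible law of $X_R$. For two sets of rate pairs, we write $\mathcal A\subseteq_\delta\mathcal B$ if $([R_1-\delta]^+,[R_2-\delta]^+)\in\mathcal B$ whenever $(R_1,R_2)\in\mathcal A$.

\section{Outer Bound}

The cut-set bound \cite{yk} gives $R_1\le\sup I(X_1;Y|X_2)$ and $R_2\le\sup I(X_2;Y|X_1)$, over admissible laws of $\X$, together with $(R_1,R_2)\in\cD$. It treats the UL and the DL separately. The next bound couples them. A \emph{labeling} is a measurable map $\varphi$ from the input alphabet of node 2 to a countable set.

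\begin{theorem}\label{th:outer}
Let $\varphi$ be a labeling and $J=\varphi(X_2)$. Then $\cC$ lies in the closure of the set of pairs that satisfy
\begin{subequations}\label{eq:outer}
\begin{align}
R_1&\le I(X_R;D_2)-I(V;Y|\X),\label{eq:o1}\\
R_1+R_2&\le I(\X;Y)-I(\X;Y|V)+H(J|V)+I(X_2;Y|X_1,J)\label{eq:o2}
\end{align}
\end{subequations}
for some admissible laws of $X_R$ and $\X$ and some $V$ jointly distributed with $(\X,Y)$. The bounds with the nodes exchanged hold simultaneously, with their own $\varphi$ and $V$ and the same laws of $X_R$ and $\X$.
\end{theorem}

\begin{proof}
Take codes with vanishing error probability, and write $W=(W_1,W_2)$, $B_i=D_{2,i}$ and $J_i=\varphi(X_{2,i})$. Realize $D_{1,i}$ as a function of $(X_{R,i},B_i,\Omega_i)$, where $\Omega=(\Omega_1,\dots,\Omega_n)$ is an i.i.d.\ uniform sequence independent of the messages and of the remaining noise. In Steps 1--3, all information quantities are conditioned on $\Omega$. Under this conditioning:
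\begin{itemize}
\item the UL and the link from $X_R$ to $B$ keep their memoryless laws;
\item $X_{1,i}$ is a function of $(W_1,Y^{i-1},B^{i-1})$, and $X_{2,i}$ and $J_i$ are functions of $(W_2,B^{i-1})$;
\item $H(W_1|W_2,B^n)$ and $H(W_2|W_1,Y^n,B^n)$ are $o(n)$, by Fano's inequality.
\end{itemize}
Define
\[
V_i=(B^n,\;Y^{i-1},\;J_{i+1}^n).
\]
Then $V_i$ is a function of $(W,Y^{i-1},B^n)$, and $\X_i$ is a function of $(W,V_i)$.

\emph{Step 1: the DL.} The triple $(W,Y^{i-1},B^{i-1})$ determines $\X_i$ and is independent of $Y_i$ given $\X_i$. Hence
\begin{align*}
\sum_i I(V_i;Y_i|\X_i)&\le\sum_i I(B_i^n;Y_i|W,Y^{i-1},B^{i-1})\\
&=\sum_{i\le l}I(B_l;Y_i|W,Y^{i-1},B^{l-1})=\sum_l I(B_l;Y^l|W,B^{l-1}).
\end{align*}
Also $nR_1-o(n)\le I(W;B^n)=\sum_lI(B_l;W|B^{l-1})$. Adding these and using $I(B_l;W,Y^l|B^{l-1})\le I(X_{R,l};B_l)$ gives
\begin{equation}\label{eq:s1}
nR_1+\sum_iI(V_i;Y_i|\X_i)\le\sum_iI(X_{R,i};B_i)+o(n).
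\end{equation}

\emph{Step 2: the sum rate.} Replace $J_1,\dots,J_n$ by $Y_1,\dots,Y_n$ one at a time. The differences telescope, so
\[
I(W;B^n,J^n)=I(W;B^n,Y^n)+\sum_i\big[I(W;J_i|V_i)-I(W;Y_i|V_i)\big].
\]
Since $X_{R,i}$ is a function of $Y^{i-1}$, the chain rule gives $I(W;B^n,Y^n)\le\sum_iI(\X_i;Y_i)$. Since $(W,V_i)$ determines $\X_i$, we have $I(W;Y_i|V_i)\ge I(\X_i;Y_i|V_i)$. Finally, $H(W|B^n,J^n)\le H(W_2|B^n,J^n)+o(n)$. Therefore
\begin{equation}\label{eq:s2}
n(R_1+R_2)\le\sum_i\big[I(\X_i;Y_i)-I(\X_i;Y_i|V_i)+H(J_i|V_i)\big]+H(W_2|B^n,J^n)+o(n).
\end{equation}

\emph{Step 3: what the labels leave undetermined.} This step is a dependence-balance argument in the manner of \cite{hw}. Put $F_i=(W_1,Y^i,B^i,J^i)$. The variable $B_i$ is independent of $W_2$ given $(F_{i-1},J_i,Y_i)$, so
\begin{align*}
H(W_2)-o(n)\le I(W_2;F_n)&=\sum_i\big[H(J_i|F_{i-1})+I(W_2;Y_i|F_{i-1},J_i)\big]\\
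&\le\sum_i\big[H(J_i|B^{i-1},J^{i-1})+I(X_{2,i};Y_i|X_{1,i},J_i)\big].
\end{align*}
Here $H(J_i|B^{i-1},J^{i-1})=I(W_2;J_i|B^{i-1},J^{i-1})$, and these terms sum to at most $I(W_2;B^n,J^n)$. Thus
\begin{equation}\label{eq:s3}
H(W_2|B^n,J^n)\le\sum_iI(X_{2,i};Y_i|X_{1,i},J_i)+o(n).
\end{equation}

\emph{Step 4: single letters.} Let $Q$ be an independent uniform time index. Take the channel variables at time $Q$, and put $V=(V_Q,\Omega,Q)$. The chains $(\Omega,Q)\to\X\to Y$ and $(\Omega,Q)\to X_R\to D_2$ are Markov. Hence the average of the terms $I(V_i;Y_i|\X_i,\Omega)$ equals $I(V;Y|\X)$. For the same reason, removing the conditioning on $(\Omega,Q)$ can only increase $I(\X;Y)$, $I(X_2;Y|X_1,J)$ and $I(X_R;D_2)$. So \eqref{eq:s1}--\eqref{eq:s3} give \eqref{eq:outer} up to $o(1)$. The laws of $\X$ and $X_R$ are the time averages for the given code, and they are the same when the argument is run with the nodes exchanged.
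\end{proof}

\begin{discussion}
Consider finite alphabets and $J=X_2$. For $V=\X$ there is no penalty in \eqref{eq:o1}, and \eqref{eq:o2} is the DF sum constraint. For $V=Y$ the penalty is $H(Y|X_1,X_2)$, as in the HF region of \cite{yk}. On the binary adder with uniform inputs, $V=X_1\oplus X_2$ has no penalty and makes \eqref{eq:o2} redundant. A converse for another UL must show that no comparable $V$ exists.
\end{discussion}

To bound all $V$ at once, define for $f\ge0$ the maximal function
\[
\cM_\varphi f(j)=\sup_{\x:\,\varphi(x_2)=j}\int f(y)\,p(y|\x)\,\rho(dy),
\]
with value $0$ for unused labels. Given $\alpha\ge1$ and weights $0<u(j)\le1$, we consider the inequality
\begin{equation}\label{eq:max}
\sum_ju(j)\,\big(\cM_\varphi f(j)\big)^\alpha\le K\int f^\alpha\,d\rho\qquad\text{for all }f\ge0 .
\end{equation}

\begin{theorem}\label{th:max}
In each of the two cases below, every $(R_1,R_2)\in\cC$ satisfies
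\begin{equation}\label{eq:lin}
R_1\le C_1,\qquad \alpha R_1+R_2\le(\alpha-1)C_1+\log K+\Gamma
\end{equation}
for some $(C_1,C_2)\in\cD$.
\begin{enumerate}
\item[(a)] Inequality \eqref{eq:max} holds for one labeling, $h(Y)$ is finite for admissible inputs, and $\Gamma$ is the supremum over those inputs of
\[
h(Y)-\E\log u(J)+I(X_2;Y|X_1,J).
\]
\item[(b)] The UL alphabets are finite, $\rho$ is a probability measure, the density satisfies $p(y|\x)\le L$, inequality \eqref{eq:max} holds with $u\equiv1$ for every labeling with at most $\lceil L\rceil$ values, and $\Gamma=1$.
\end{enumerate}
If the hypothesis also holds with the nodes exchanged, one pair $(C_1,C_2)$ serves for both directions.
\end{theorem}

\begin{proof}
(a) We pass from \eqref{eq:max} to entropies by the usual duality (cf.\ \cite{cce}). Take $V$ from the proof of Theorem~\ref{th:outer}. The quantities $I(V;Y|\X)$ and $I(V;Y)$ are finite. Given $V=v$, let $\mu_v(y)$ and $\mu_v(y|\x)$ be the conditional densities of $Y$, and let $\mu_v(j)$ be the law of $J$. Put $f_v(y)=\mu_v(y)^{1/\alpha}$, so that $\int f_v^\alpha d\rho=1$. Jensen's inequality, applied conditionally on $(V,\X)$, gives
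\[
-h(Y|V)-\alpha I(V;Y|\X)=\alpha\,\E\log\frac{f_V(Y)\,p(Y|\X)}{\mu_V(Y|\X)}\le\alpha\,\E\log\cM_\varphi f_V(J).
\]
A second application, together with \eqref{eq:max}, gives
\begin{equation}\label{eq:ent}
H(J|V)+\E\log u(J)-h(Y|V)-\alpha I(V;Y|\X)\le\E\log\frac{u(J)(\cM_\varphi f_V(J))^\alpha}{\mu_V(J)}\le\log K .
\end{equation}
Add $\alpha-1$ times \eqref{eq:o1} to \eqref{eq:o2}, substitute
\[
I(\X;Y)-I(\X;Y|V)=h(Y)-h(Y|V)-I(V;Y|\X),
\]
and use \eqref{eq:ent}. This yields \eqref{eq:lin} up to $o(1)$, with $C_1=I(X_R;D_2)$. Now take a limit point of $(I(X_R;D_2),I(X_R;D_1))$ in the compact set $\cD$.

(b) Use $J_i=\varphi_i(X_{2,i})$, where the $\varphi_i$ are independent uniformly random maps into $\{1,\dots,\lceil L\rceil\}$. They play no role in the code, and we adjoin them to $\Omega$. Steps 1, 2 and 4 above are unchanged. The labeling in use is a function of $V$, so \eqref{eq:ent} still holds. Moreover $h(Y)\le0$. It therefore suffices to replace \eqref{eq:s3} by
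\begin{equation}\label{eq:list}
H(W_2|B^n,J^n,\Omega)\le n+o(n).
\end{equation}

Let $\Lambda$ count the messages $w'\in\mathcal W_2$ whose inputs $f_{2,i}(w',B^{i-1})$ have the labels $J^n$. Fix $W_1$ and $\Omega_1,\dots,\Omega_n$. Then the estimate $\hat W_2$ of node 1 is a function $\hat w(y^n,b^n)$, and $x_{1,i}$ and $x_{R,i}$ are functions of $(y^{i-1},b^{i-1})$. Write $x_{2,i}=f_{2,i}(w,b^{i-1})$ and $x'_{2,i}=f_{2,i}(w',b^{i-1})$. Averaging over the labelings,
\[
\E\big[\Lambda\,\mathbf 1\{\hat W_2=W_2\}\big]=\frac1{|\mathcal W_2|}\sum_{w,w'}\int\mathbf 1\{\hat w=w\}\prod_{i=1}^n\pi_i\,p(y_i|x_{1,i},x_{2,i})\,\rho(dy_i)\Pr(db_i|x_{R,i}),
\]
where $\pi_i=1$ if $x_{2,i}=x'_{2,i}$ and $\pi_i\le1/L$ otherwise. In both cases
\[
\pi_i\,p(y_i|x_{1,i},x_{2,i})\le p(y_i|x_{1,i},x'_{2,i})+1 .
\]
The right side does not depend on $w$, so the sum over $w$ removes the indicator. Integrating from $i=n$ down to $i=1$ then gives $2^n$ for each $w'$. The expectation is thus at most $2^n$, and
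\[
\Pr\{\Lambda>n2^n\}\le\Pr\{\hat W_2\ne W_2\}+1/n\to0 .
\]
The left side of \eqref{eq:list} is at most $\E\log\Lambda$, and $\Lambda\le|\mathcal W_2|$. This proves \eqref{eq:list}.
\end{proof}

\section{Forwarding Strategies at the Relay Node}

\subsection{Time-Sharing Between DF and HF}

For $0\le a\le c\le2a$ and $\nu\ge0$, let $\cR(a,c,\nu)$ be the set of nonnegative pairs such that
\begin{equation}\label{eq:region}
R_k\le a,\qquad R_1+R_2\le c+\beta(2a-c),\qquad R_k+\beta\nu\le C_k\qquad(k=1,2)
\end{equation}
for some $\beta\in[0,1]$ and $(C_1,C_2)\in\cD$. Here $a$ stands for the single-user UL rate, $c$ for the multiple-access sum rate, and $\nu$ for the noise entropy. The parameter $\beta$ is the fraction of UL time given to HF. The following scheme combines known ingredients \cite{yk,gtn}, with the DL coding of \cite{tuncel}.

\begin{theorem}\label{th:inner}
Suppose that some independent admissible inputs and some countably valued function $\hat Y$ of $Y$ satisfy
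\[
\min\{I(X_1;\hat Y|X_2),\,I(X_2;\hat Y|X_1)\}\ge a-\delta,\qquad I(\X;Y)\ge c-\delta,\qquad H(\hat Y|\X)\le\nu+\delta,
\]
where $\delta\ge0$. Then $\cR(a,c,\nu)\subseteq_\delta\cC$, and non-adaptive time-sharing between DF and HF suffices.
\end{theorem}

\begin{proof}
Given a pair in $\cR(a,c,\nu)$, take the smallest $\beta$ allowed by \eqref{eq:region}. If $\beta>0$, the sum constraint is tight, so $R_k\ge c+\beta(2a-c)-a\ge\beta a$. In all cases we can therefore write $R_k=\beta a+(1-\beta)r_k$ with $0\le r_k\le a$ and $r_1+r_2\le c$. The target rates satisfy
\[
R_k^*:=[R_k-\delta]^+\le\beta[a-\delta]^++(1-\beta)[r_k-\delta]^+ .
\]
Split each message accordingly into an HF part and a DF part, and lower all positive rates by an arbitrarily small amount.

In a block of length $n$, the HF parts are sent in $\beta n$ uses with i.i.d.\ random codebooks. The DF parts occupy the remaining uses. The RN can decode them, because $([r_1-\delta]^+,[r_2-\delta]^+)$ lies in the multiple-access capacity region. Let the index $t$ consist of the two DF parts and the sequence $\hat Y^{\beta n}$. Assign an independent i.i.d.\ DL codeword to each possible index. The RN sends the codeword of $t$ during the next block.

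If $R_1^*=0$, node 2 has nothing to decode. Otherwise, for each candidate message of node 1, it lists the indices with the corresponding DF parts and with a sequence $\hat y^{\beta n}$ whose probability, given the two HF codewords, is at least $2^{-\beta n(H(\hat Y|\X)+\epsilon)}$. The combined list has at most $2^{n(R_1^*+\beta H(\hat Y|\X)+\epsilon)}$ entries. It contains $t$ with probability tending to one, and it is independent of the DL codebook. Since
\[
R_1^*+\beta H(\hat Y|\X)\le R_1+\beta\nu\le C_1,
\]
with slack after the rates are lowered, node 2 recovers $t$ by the usual random-coding argument. It then decodes the HF part from $\hat Y^{\beta n}$ and its own codeword, because $[a-\delta]^+\le I(X_1;\hat Y|X_2)$. Node 1 does the same. The one-block delay is negligible over many blocks.
\end{proof}

The next lemma converts \eqref{eq:lin} into the opposite inclusion.

\begin{lemma}\label{lem:gap}
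Let $c<2a$, $\nu>0$, $\delta\ge0$ and $\alpha=1+(2a-c)/\nu$. Suppose that each $(R_1,R_2)\in\cC$ satisfies, for some $(C_1,C_2)\in\cD$ and $k=1,2$,
\[
R_k\le\min\{a+\delta,C_k\},\qquad\alpha R_k+R_{3-k}\le(\alpha-1)C_k+c+(\alpha+1)\delta .
\]
Then $\cC\subseteq_\delta\cR(a,c,\nu)$.
\end{lemma}

\begin{proof}
Put $r_k=[R_k-\delta]^+\le\min\{a,C_k\}$. If $r_1+r_2\le c$, take $\beta=0$. Otherwise both $r_k$ are positive, since $a\le c$. Take $\beta=(r_1+r_2-c)/(2a-c)\le1$. Then $(\alpha-1)(C_k-r_k)\ge r_1+r_2-c=(\alpha-1)\beta\nu$.
\end{proof}

\subsection{The Capacity Region of the Block-Fading Adder Channel}

Let $q$ be a prime power and $T\ge1$. Consider the UL
\begin{equation}\label{eq:ff}
Y=(G,\;X_1+GX_2),\qquad X_1,X_2\in\F_q^T,
\end{equation}
where the gain $G$ is uniform on $\F_q\setminus\{0\}$ and independent from use to use. One channel use is a whole coherence block. Thus rates are per block, and the nodes adapt between blocks but not within them.

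\begin{theorem}\label{th:ff}
For the UL \eqref{eq:ff}, every $q$ and $T$, and every DL, the region $\cR=\cR(T\log q,\,T\log q,\,\log q)$ satisfies $\cR\subseteq\cC\subseteq_2\cR$. Explicitly, $\cR$ is given by
\[
R_k\le T\log q,\qquad R_k+\tfrac1T\,[R_1+R_2-T\log q]^+\le C_k,\qquad(C_1,C_2)\in\cD .
\]
\end{theorem}

\begin{proof}
Uniform inputs and $\hat Y=Y$ satisfy Theorem~\ref{th:inner} with $\delta=0$.

For the converse, put $\alpha=T+1$. We use the Kakeya maximal theorem of Ellenberg, Oberlin and Tao \cite{eot}, with the constant of Dhar \cite[Theorem~1.10]{dhar}. For $f:\F_q^\alpha\to[0,\infty)$, let $f^*(\omega)$ be the largest sum of $f$ along an affine line of direction $\omega$. The theorem states that
\[
\sum_\omega f^*(\omega)^\alpha\le2^\alpha\,\frac{q^\alpha-1}{q-1}\sum_{y\in\F_q^\alpha}f(y)^\alpha ,
\]
where $\omega$ ranges over the projective space of directions.

Let $\rho$ be the uniform law on the $(q-1)q^T$ outputs, and extend functions on the outputs by zero to $\F_q^\alpha$. Given $\x$, the output is uniform on $q-1$ points of a line of direction $(1:x_2)$. Distinct $x_2$ give distinct directions. For the identity labeling we have $\cM_\varphi f(x_2)\le f^*(1:x_2)/(q-1)$. Hence \eqref{eq:max} holds with $u\equiv1$ and
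\[
K=\Big(\frac{2q}{q-1}\Big)^{\alpha}q^T\le4^\alpha q^T .
\]
Here $\Gamma\le0$, so Theorem~\ref{th:max}(a) gives $\alpha R_1+R_2\le(\alpha-1)C_1+T\log q+2\alpha$. The output bijection $(g,s)\mapsto(g^{-1},g^{-1}s)$ exchanges the roles of the nodes. The cut-set bound and Lemma~\ref{lem:gap} with $\delta=2$ finish the proof.
\end{proof}

\subsection{The Capacity Region of the Rayleigh Fading Channel}

Now let the inputs be complex, each with average power at most $P\ge4$, and let
\begin{equation}\label{eq:ray}
Y=(G_1,G_2,S),\qquad S=G_1X_1+G_2X_2+Z .
\end{equation}
The variables $G_1,G_2,Z$ are independent $\mathcal{CN}(0,1)$ and are drawn afresh at each use. The nodes learn about the UL gains only through the DL. All constants implied by $O(\cdot)$ below are absolute.

\begin{theorem}\label{th:ray}
Let $\cR_P=\cR(\log P,\log P,\log P)$. For the UL \eqref{eq:ray} and every DL,
\[
\cR_P\subseteq_{O(1)}\cC\subseteq_{\frac13\log\log P+O(1)}\cR_P .
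\]
\end{theorem}

\begin{proof}
Write $\rnd z$ for a Gaussian integer nearest to $z$, so that $|z-\rnd z|\le1/\sqrt2$.

\emph{Converse.} Let $\rho$ be the law of $(G_1,G_2)$ times Lebesgue measure on $\mathbb C$. Then $p(y|\x)=\pi^{-1}e^{-|s-g_1x_1-g_2x_2|^2}$. Take $\alpha=2$, $\varphi(x_2)=\rnd{x_2}$ and $u(j)=(1+|j|^2/P)^{-1}$. We prove \eqref{eq:max} by estimating pairwise overlaps, as in \cite{cordoba}.

If $\x$ and $\x'$ have labels $j$ and $j'$, then $|j-j'|^2\le2|x_2-x_2'|^2+4$. Integrating over $s$ and then over the gains gives
\begin{equation}\label{eq:gram}
\int p(y|\x)p(y|\x')\,d\rho=\frac{\E\,e^{-|G_1(x_1-x_1')+G_2(x_2-x_2')|^2/2}}{2\pi}=\frac1{\pi(2+\|\x-\x'\|^2)}\le\frac1{1+|j-j'|^2}.
\end{equation}
Next, split the sum below according to whether $|j-j'|\le|j'|$. Since $u$ decreases with the modulus, for every $j$ we get
\begin{equation}\label{eq:row}
\sum_{j'}\frac{u(j')}{1+|j-j'|^2}\le K:=2\sum_{l\in\mathbb Z[\mathrm i]}\frac1{(1+|l|^2/P)(1+|l|^2)}=O(\log P).
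\end{equation}
Let $f\ge0$ be square integrable. For finitely many labels $j$, choose an input $\x^{(j)}$ with that label. Put $b_j=\int f(y)p(y|\x^{(j)})\,d\rho$ and $A=\sum_ju(j)b_j^2$. The Cauchy--Schwarz inequality, \eqref{eq:gram}, the bound $2b_jb_{j'}\le b_j^2+b_{j'}^2$ and \eqref{eq:row} give
\[
A^2=\Big(\int f\sum_ju(j)b_j\,p(\cdot|\x^{(j)})\,d\rho\Big)^2\le\|f\|_2^2\sum_{j,j'}\frac{u(j)u(j')b_jb_{j'}}{1+|j-j'|^2}\le\|f\|_2^2\,KA .
\]
So $A\le K\|f\|_2^2$, and taking suprema proves \eqref{eq:max}.

The gains are independent of the current inputs. Hence, for admissible inputs,
\begin{gather*}
h(Y)=h(S|G_1,G_2)\le\log\big(\pi e(1+2P)\big),\\
-\E\log u(J)\le\log(1+\E|J|^2/P)\le2,\qquad I(X_2;Y|X_1,J)\le\log\tfrac32 .
\end{gather*}
Theorem~\ref{th:max}(a) and symmetry now give
\[
2R_k+R_{3-k}\le C_k+\log P+\log\log P+O(1),\qquad k=1,2 .
\]
The cut-set bound gives $R_k\le\log(1+P)$, and Lemma~\ref{lem:gap} applies.

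\emph{Achievability.} We use two elementary facts. First, a ratio of independent $\mathcal{CN}(0,1)$ variables has finite mean modulus. Second, a Gaussian-integer variable $\xi$ has entropy at most $2\log(1+\E|\xi|)+O(1)$, and the same bound holds for the differential entropy of a complex variable. The second fact follows by comparison with the law proportional to $e^{-|z|/(1+\E|\xi|)}$.

Let the inputs be independent and uniform on the disc of radius $\sqrt P$. Put
\[
G=G_2/G_1,\qquad\hat G=\rnd{\sqrt P\,G}/\sqrt P,\qquad\hat S=\rnd{S/G_1},\qquad\hat Y=(\hat G,\hat S).
\]
The error $\xi=\hat S-X_1-\hat GX_2$ satisfies $|\xi|\le\sqrt2+|Z/G_1|$. Therefore $H(\hat G)\le\log P+O(1)$, $H(\hat S|\hat G,\X)=O(1)$ and $h(X_1|\hat Y,X_2)\le O(1)$.

Estimate $X_2$ by $(\hat S-X_1)/\hat G$ if $\hat G\ne0$, and by $0$ otherwise. In the first case $|G|\le2|\hat G|$, so the error is at most $2|\xi|/|G|\le2\sqrt2\,|G_1/G_2|+2|Z/G_2|$. In the second case it is at most $\sqrt P\le|G_1/G_2|$. Hence $h(X_2|\hat Y,X_1)\le O(1)$ as well. Since $h(X_k)=\log(\pi P)$, Theorem~\ref{th:inner} applies with $\delta=O(1)$.
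\end{proof}

\begin{discussion}
Let the DL also have i.i.d.\ Rayleigh fading and power $P$, with each node knowing its own DL gain. Then $\cD$ is a square of side $\log P+O(1)$. The sum rate in \eqref{eq:region} is $\min\{1+\beta,\,2-2\beta\}\log P+O(1)$, which is largest at $\beta=1/3$. Consequently
\[
\tfrac43\log P-O(1)\le\max_{\cC}\,(R_1+R_2)\le\tfrac43\log P+\tfrac23\log\log P+O(1).
\]
The cut-set bound has pre-log $2$, the value attained with fixed known gains \cite{ncl}. No lattice code, quantizer or feedback protocol recovers the difference.
\end{discussion}

\subsection{Feedback and the Order of the Gap}

The logarithm in \eqref{eq:row} reflects the existence of Besicovitch sets, which contain lines in many directions and yet have small volume. With feedback, such a set can be turned into a code.

\begin{theorem}\label{th:bes}
There is an absolute constant $\gamma>0$ with the following property. For the UL \eqref{eq:ray} and every sufficiently large $P$, there is a DL for which $\cC\subseteq_\delta\cR_P$ requires $\delta\ge\frac\gamma6\log\log P-O(1)$.
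\end{theorem}

\begin{proof}
We use a complex version of the classical digit construction of Besicovitch sets (see \cite{keich}). Put $m=\lfloor\frac12\log(P/2)\rfloor$ and $r=\lfloor\sqrt{m/2}\rfloor$. Let $X_1,X_2$ be independent and uniform on the $4^m$ points
\[
x=\sum_{k=0}^{m-1}d_k2^k,\qquad d_k\in\{0,1,\mathrm i,1+\mathrm i\},
\]
all of which have $|x|^2\le P$. Let $\Sigma$ be the unit square $[0,1]+\mathrm i[0,1]$, and put $G=G_2/G_1$ and $\gamma=\Pr\{G\in\Sigma\}>0$. Choose $z_0,\dots,z_{m-1}\in\Sigma$ with $|z_{k+1}-z_k|\le1/r$, such that the last $r^2$ terms visit the centers of all $r^2$ subsquares of side $1/r$. Define
\[
\psi(x)=\Big\lfloor\sum_kz_kd_k2^k\Big\rceil,\qquad U=X_1+\psi(X_2).
\]

For $g\in\Sigma$, there is an $\ell\ge m/2$ with $|g-z_\ell|\le1/r$. Then
\[
\Big|\sum_{k\le\ell}(g-z_k)d_k2^k\Big|\le\frac{\sqrt2}{r}\sum_{k\le\ell}(1+\ell-k)2^k\le\frac{4\sqrt2\;2^\ell}{r}.
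\]
Once the digits above position $\ell$ are fixed, $\rnd{gx}-\psi(x)$ can thus take $O(1+4^\ell/r^2)$ values. As $x$ varies, it takes $O(4^m/m)$ values in all. For $g\notin\Sigma$, it takes at most $4^m$ values. Moreover,
\[
\rnd{S/G_1}=U+\big(\rnd{GX_2}-\psi(X_2)\big)+\xi',
\]
where $\xi'$ is a Gaussian integer with $|\xi'|\le\sqrt2+|Z/G_1|$. It follows that
\begin{equation}\label{eq:besent}
H(U|Y)\le2m-\gamma\log m+O(1)=\log P-\gamma\log\log P+O(1).
\end{equation}
Also $H(X_2|Y,X_1)=O(1)$, because $(S-G_1X_1)/G_2=X_2+Z/G_2$.

Put $\tau=(H(U|Y)+1)/(\log P-1)$. Let the DL consist of two independent channels with separate inputs. The channel to node 2 has capacity $C_1=2m/(1+\tau)$. The channel to node 1 is strong enough to carry a finite quantization $\hat Y$ of $Y$ with $I(X_2;\hat Y|X_1)\ge2m-O(1)$. One batch is sent as follows.
\begin{enumerate}
\item During $n$ UL uses, node 1 sends $2mn$ uncoded bits. Node 2 sends a word from an i.i.d.\ random codebook of rate $2m-O(1)$.
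\item The RN forwards $\hat Y^n$ to node 1, which decodes $X_2^n$ and computes $U^n$.
\item During $\tau n$ further UL uses, node 2 is silent and node 1 sends a random hash of $U^n$ with $n(H(U|Y)+1)$ bits. This is possible because $\E\log(1+P|G_1|^2)>\log P-1$. Averaged over the codebook, $(U_i,Y_i)$ is i.i.d., so the RN recovers $U^n$ by the Slepian--Wolf theorem \cite{sw}.
\item The RN sends $U^n$ modulo $2^m$, which is $2mn$ bits, to node 2. Node 2 subtracts $\psi(X_{2,i})$ from each symbol and obtains $X_1^n$.
\end{enumerate}
Pipelining many batches achieves $R_1=C_1$ and, by \eqref{eq:besent},
\[
R_1+R_2=\frac{4m-O(1)}{1+\tau}\ge\log P+\frac\gamma2\log\log P-O(1).
\]
Every point $(r_1,r_2)$ of $\cR_P$ satisfies $2r_1+r_2\le C_1+\log P$. Hence $3\delta\ge R_1+R_2-\log P$.
\end{proof}

\subsection{The Capacity Region for Almost All Uniform-Noise Uplinks}

Let both input alphabets have size $N\ge2$, let the output alphabet have size $M\ge2$, and let $1\le d\le M$. A \emph{uniform-noise UL} assigns to each input pair $\x$ a set $A(\x)$ of $d$ outputs, and $Y$ is uniform on $A(\x)$. Put
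\[
L=M/d,\qquad a=\log\min\{N,L\},\qquad c=\log\min\{N^2,L\},\qquad\nu=\log d .
\]

\begin{theorem}\label{th:rand}
Let $\delta=\log\log(NM)+5$. All but a fraction $7/(NM)^2$ of the uniform-noise ULs with parameters $(N,M,d)$ satisfy, for every DL,
\[
\cR(a,c,\nu)\subseteq_\delta\cC\subseteq_\delta\cR(a,c,\nu).
\]
\end{theorem}

\begin{proof}
Draw the sets $A(\x)$ independently and uniformly, and join $\x$ to each $y\in A(\x)$ by an edge. Let $\eta(\cS,\cT)$ count the edges between a set $\cS$ of input pairs and a set $\cT$ of outputs. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable \cite[Theorem~4]{hoeffding}. So $\E\,2^{\eta(\cS,\cT)}\le e^{|\cS||\cT|/L}$, and
\[
\Pr\{\eta(\cS,\cT)>t+2|\cS||\cT|/L\}\le2^{-t}.
\]
Put $\kappa=3\log(NM)\ge6$. We require that
\begin{align}
\eta(\cS,\cT)&\le\kappa(|\cS|+|\cT|)+2|\cS||\cT|/L&&\text{for all }\cS,\cT,\label{eq:sparse}\\
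\eta(\cS,\{y\})&\le\kappa+2|\cS|/L&&\text{for all $y$, if $\cS$ is a row, a column or all pairs.}\label{eq:deg}
\end{align}
Here a row or column consists of the $N$ pairs with one input fixed. By the union bound, \eqref{eq:sparse} fails with probability at most $\sum_{s,t\ge1}N^{2s}M^t2^{-\kappa(s+t)}\le4/(NM)^2$. Likewise \eqref{eq:deg} fails with probability at most $M(2N+1)2^{-\kappa}\le3/(NM)^2$. Fix a UL with both properties.

\emph{Achievability.} For independent uniform inputs, \eqref{eq:deg} gives $H(X_k|Y,X_{3-k})\le\log(\kappa+2N/L)$ and $H(\X|Y)\le\log(\kappa+2N^2/L)$. Theorem~\ref{th:inner} therefore applies to $\hat Y=Y$, with gap $\log(\kappa+2)\le\delta$.

\emph{Converse.} The cut-set bound gives $R_k\le\min\{a,C_k\}$. This suffices if $c=2a$ (take $\beta=0$) or if $\nu=0$ (take $\beta=1$). Otherwise $c=\log L$. Put $\alpha=1+(2a-c)/\nu$, and note that
\[
d^{\alpha-1}=\min\{L,\,N^2/L\}\ge1 .
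\]
Let $\rho$ be the uniform law on the outputs, so that the UL density is at most $L$. Fix $f\ge0$ and a labeling with at most $\lceil L\rceil$ values. The suprema defining $\cM_\varphi f$ are attained on a set $\cS$ of at most $2L$ input pairs, one for each label in use.

Consider the edges incident to $\cS$. By \eqref{eq:sparse}, each subgraph has at most $\kappa+4\le2\kappa$ times as many edges as vertices, and so it has a vertex of degree at most $4\kappa$. Remove such vertices one at a time, and assign each edge to the endpoint removed first. This splits the edges into two classes. In the class $E'$, each output has degree at most $4\kappa$. In the class $E''$, each input pair has degree at most $4\kappa$. Furthermore, by \eqref{eq:deg}, each output has at most $\min\{2L,\,\kappa+2N^2/L\}\le4\kappa d^{\alpha-1}$ neighbors in $\cS$.

Since $\sum_yf(y)^\alpha=Ld\int f^\alpha d\rho$, H\"older's inequality gives
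\begin{align*}
\sum_{\x\in\cS}\Big(\frac1d\sum_{y:(\x,y)\in E'}f(y)\Big)^\alpha&\le\frac1d\sum_{(\x,y)\in E'}f(y)^\alpha\le4\kappa L\int f^\alpha d\rho,\\
\sum_{\x\in\cS}\Big(\frac1d\sum_{y:(\x,y)\in E''}f(y)\Big)^\alpha&\le\frac{(4\kappa)^{\alpha-1}}{d^\alpha}\sum_{(\x,y)\in E''}f(y)^\alpha\le(4\kappa)^\alpha L\int f^\alpha d\rho .
\end{align*}
By Minkowski's inequality, \eqref{eq:max} holds with $u\equiv1$ and $K=(8\kappa)^\alpha L$. The same argument applies with the nodes exchanged. Theorem~\ref{th:max}(b) yields
\[
\alpha R_k+R_{3-k}\le(\alpha-1)C_k+c+\alpha\log(8\kappa)+1,\qquad k=1,2 .
\]
As $1\le\log(8\kappa)\le\delta$, Lemma~\ref{lem:gap} completes the proof.
\end{proof}

\begin{discussion}
Let $N=M$ be a prime power, let $1<d<N$, and let $\cD=[0,c]^2$. The adder $Y=X_1+X_2+Z$ over $\F_N$, with $Z$ uniform on $d$ points, is a uniform-noise UL. Linear codes achieve the cut-set sum rate $2c$ on it, as in \cite{yk,ojk}. Almost every UL with the same parameters has sum capacity
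\[
2c\,\frac{c+\nu}{c+2\nu}+O(\log\log N).
\]
When $\nu\gg c\gg\log\log N$, this is $(1+o(1))c$, the rate of DF. In this regime, the doubling obtained by physical-layer network coding is confined to a vanishing fraction of the channels.
\end{discussion}

\section{Conclusions}

We gave an outer bound for separated TWR channels with adaptive encoders. It ties any sum rate above the DF limit to the amount of UL noise carried on the DL. With it, time-sharing between DF and HF was shown to be approximately optimal, for every DL, on the Rayleigh UL and the block-fading adder with gains known only at the RN, and on almost all uniform-noise ULs with equal input alphabets. These results hold up to additive gaps, and the exact regions remain open. We have not treated Gaussian block fading, adaptation within a coherence block, or random ULs with non-uniform noise or unequal input alphabets. We also do not know whether the $\log\log P$ gain of Theorem~\ref{th:bes} can be obtained without feedback.

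\end{document}
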